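# Worst-Case Optimal Confinement for Approximation-free Symbolic Control of Unknown Euler–Lagrange and Non-affine Systems

Claude

*Autonomous unpublished manuscript*

## Abstract

A temporal logic task can be enforced on an unknown mechanical system by planning for a single integrator and confining the system to a ball around the plan. We determine the smallest radius that can be guaranteed. Suppose that the plan has speed at most $\bar u$, strictly within the velocity limits, that the system starts at rest on the plan, and that its inputs can secure an acceleration $a$ in every direction against every disturbance. If the ball trails the plan by a lag $T\in[0,\bar u/a]$, then every radius above
$$\bar u^2/a-\bar uT+aT^2/2$$
is achieved by a continuous closed-form controller that respects the input and velocity limits. The controller knows only these limits and $a$ about the system, which may be non-affine and have unknown control directions. In a large workspace, no causal controller guarantees a radius below this threshold for all plans, even for a known point mass, and longer lags do not help. The earlier feasibility condition required at least $4.5\,\bar u^2/a$, whereas our thresholds are $\bar u^2/a$ without lag and $\bar u^2/(2a)$ with lag. For systems of higher order, we obtain the optimal radius when the lag can be chosen freely and the derivative limits are large enough.

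## 1 Introduction

Symbolic control turns a temporal logic specification into a controller by solving a game on a finite abstraction [2, 3]. Abstractions of mechanical systems are large and depend on a model. A common remedy is to plan for a single integrator, bound the distance between the system and the plan, and tighten the specification by that distance [4]. The distance then decides which passages and targets remain usable.

For known dynamics, this distance is the value of a pursuit game. Such games are solved numerically in FaSTrack [5] and through barrier constructions in [8]. The double integrator without lag has been treated analytically [6, 7]. For unknown Euler–Lagrange (EL) systems, Das, Sawarkar and Jagtap [1] call the ball around the plan a Virtual Confinement Zone (VCZ). Their main result, [1, Theorem 5.2], is a closed-form confinement controller with bounded torque. Related input-constrained designs appear in [9, 10, 11].

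Two questions remain. The first concerns the radius. The feasibility conditions of these designs are only sufficient, and that of [1] requires a radius of at least $4.5\,\bar u^2/a$, where $\bar u$ is the speed of the plan and $a$ is the spare acceleration. The second concerns the dynamics. The proof in [1] needs each saturated torque to dominate its own joint, and the recent analysis in [11] needs an input matrix with positive definite symmetric part. Non-affine and underactuated systems are left as future work in [1].

This paper makes the following contributions.

1. In Section 3, we let the VCZ trail the plan by a lag $T$ and check that untimed specifications are preserved.
2. In Section 4, we give a closed-form controller that achieves, from rest, every radius above $\bar u^2/a-\bar uT+aT^2/2$, for $0\le T\le\bar u/a$. It works for every continuous second-order system with spare acceleration $a$, provided the plan is strictly slower than the velocity limit.
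3. In Section 4.3, we prove a matching worst-case lower bound in large workspaces, for every such lag and all nonlinear causal controllers. Without lag, the radius is also asymptotically optimal as $\bar u\to0$ for each individual EL system whose torques dominate gravity and disturbances.
4. In Section 5, we determine the worst-case optimal radius for systems of any order, with free lag and sufficiently large derivative limits. This covers an underactuated elastic-joint arm following slow plans.

Several ingredients are borrowed. Our first stage is the Steklov moving average, familiar in trajectory generation [12]. Our second stage builds on the periodic search functions of Drakunov and Özgüner [13], bounded extremum seeking [14], and the singular gain of funnel control [15]. The constants of Section 5 are classical distances between function classes, and the duality behind them belongs to the theory of Stechkin's problem [16, 17, 18]. To our knowledge, the new elements are a bounded continuous feedback that uses all the spare acceleration of an unknown non-affine system (Lemma A.1), and the causal lower bound with lag (Theorem 4.3).

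## 2 Preliminaries and Problem Formulation

### 2.1 Notation

We write $\|\cdot\|$ for the Euclidean norm and $\mathcal B(c,r)$ for the closed ball. Vector inequalities $\preceq$ and absolute values are componentwise. The support function of a compact set $S$ is $H_S(p):=\max_{s\in S}p^\top s$. Solutions are understood in the sense of Carathéodory.

### 2.2 System Definition

We consider
$$\mathcal S:\quad \ddot x=f(x,\dot x,\tau,d),\qquad \tau\in\mathcal T:=\{\tau\in\mathbb R^m:|\tau|\preceq\bar\tau\},\qquad d(t)\in\mathbb D. \tag{1}$$
The configuration must stay in a compact set $X\subset\mathbb R^n$ and the velocity in a compact set $W\subset\mathbb R^n$. Both are measured. The main example is the EL system
$$M(x)\ddot x+V(x,\dot x)+G(x)=\tau+d,\qquad |d|\preceq\bar d, \tag{2}$$
with continuous coefficients, $M(x)$ positive definite and $V(x,0)=0$.

The planner takes velocities from a set $U$, which is a ball or an axis-aligned box centered at the origin. Its circumradius is $\bar u$ and its inradius is $\underline u>0$. Throughout, $U$ lies in the interior of $W$.

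**Assumption 1.** The map $f$ is continuous, the set $\mathbb D$ is compact, and $d$ is measurable. None of them is known to the controller.

**Assumption 2.** A number $a>0$ is known such that, for all $x\in X$, $v\in W$ and $p\in\mathbb R^n$,
$$\max_{\tau\in\mathcal T}\min_{d\in\mathbb D}p^\top f(x,v,\tau,d)\ \ge\ \frac a{\bar u}H_U(p). \tag{3}$$

When $U$ is a ball, the right side is $a\|p\|$. Thus, in each direction, some input secures the acceleration $a$. The controller is not told which input does so.

For (2), let $M_i$ be the $i$th row of $M$. Then (3) holds with
$$a=\min_{x\in X,\ v\in W,\ i}\ \frac{\bar\tau_i-\bar d_i-|V_i(x,v)+G_i(x)|}{\|M_i(x)\|} \tag{4}$$
whenever this number is positive. Indeed, for $p=M^\top r$, the left side of (3) equals
$$\sum_i|r_i|(\bar\tau_i-\bar d_i)-r^\top(V+G)\ \ge\ a\sum_i|r_i|\,\|M_i\|\ \ge\ a\|p\|.$$

**Remark 2.1.** Assumption 2 covers the setting of [1], which uses the bounds $|M^{-1}(V+G)|\preceq V_M^{\max}$, $|M^{-1}d|\preceq\underline m_i\bar d$ and $\underline m\bar\tau\preceq M^{-1}\bar\tau$. Stage II of the proof there applies the last bound in a stronger form, which is equivalent to it for diagonal $M$. That form gives $|(M^{-1}\tau)_j|\ge\underline m\bar\tau_j$ whenever $\tau\in\mathcal T$ and $|\tau_j|=\bar\tau_j$.

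It follows that $\underline m\mathcal T\subseteq M^{-1}\mathcal T$. Otherwise some $\beta\in\underline m\mathcal T$ has $c:=\max_j|(M\beta)_j|/\bar\tau_j>1$, and $\tau=M\beta/c$ violates the property. Hence (3) holds with
$$a=\min_j\big(\underline m\bar\tau-V_M^{\max}-\underline m_i\bar d\big)_j.$$
With this $a$ and velocity bound $\bar v\ge\bar u$, the condition in [1, Section 5.3] requires a radius of at least $2.25\,\bar v(\bar v+\bar u)/a\ge4.5\,\bar u^2/a$.

### 2.3 Problem Formulation and Outline of the Solution

We seek the smallest radius within which a controller can hold every system satisfying Assumptions 1 and 2, whatever the planner does. The solution has two layers. The first averages the plan into a reference whose acceleration is just below the available one. The second tracks this reference by sweeping through the input set, in such a way that the sweep stalls at useful inputs.

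**Example 1.** Our running example is the pendulum of [1], with $\bar\tau=2$, $\underline m=\underline m_i=3$, $V_M^{\max}=1$, $\bar d=0.5$ and $W=[-0.1,0.1]$. Remark 2.1 gives $a=3.5$ rad/s². The radius used in [1] for $\bar u=0.1$ rad/s is $0.018$ rad. □

## 3 Virtual Confinement Zone with Lag

A *plan* is an absolutely continuous curve satisfying
$$\dot\xi(t)=u(t)\in U\quad\text{for almost all }t\ge0,\qquad \xi(t)=\xi(0)\quad\text{for }t\le0. \tag{5}$$
The VCZ with radius $\lambda$ and lag $T\ge0$ is $\mathcal B(\xi(t-T),\lambda)$. The case $T=0$ is the VCZ of [1].

A controller is *causal* if, for a given disturbance, the motion on $[0,t]$ depends only on the plan on $[0,t]$.

**Definition 3.1.** A controller *achieves* $(\lambda,T)$ for $\mathcal S$ if the following holds for every disturbance and every plan with $\mathcal B(\xi(t),\lambda)\subseteq X$ for all $t$. Each maximal closed-loop solution with $x(0)=\xi(0)$ and $\dot x(0)=0$ is defined for all $t\ge0$ and satisfies
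$$\tau(t)\in\mathcal T,\qquad \dot x(t)\in W,\qquad \|x(t)-\xi(t-T)\|<\lambda. \tag{6}$$

Specifications are continuous-time linear temporal logic formulas in negation normal form. Atoms are subsets of $\mathbb R^n$, with a negated atom represented by its complement. The connectives are $\wedge$, $\vee$, until and release, which express $\Diamond$ and $\Box$. As in [1, 4], the modified formula $\phi_\lambda$ replaces each atom $S$ by $\{c:\mathcal B(c,\lambda)\subseteq S\}$.

**Theorem 3.2.** If $\xi\models\phi_\lambda$ and $\|x(t)-\xi(t-T)\|\le\lambda$ for all $t\ge0$, then $x\models\phi$.

**Proof.** See Appendix B. □

The symbolic synthesis for (5) therefore needs no change. The lag only postpones the execution of the task.

## 4 Control for Confinement Within the VCZ

The threshold that we establish is
$$\lambda^\star(a,T):=\frac{\bar u^2}{a}-\bar uT+\frac{aT^2}{2},\qquad 0\le T\le\frac{\bar u}{a}. \tag{7}$$
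It decreases from $\bar u^2/a$ to $\bar u^2/(2a)$.

### 4.1 Controller Design

The design parameters are a time $\sigma>0$ and a velocity tolerance $\rho>0$.

**Stage I.** We average the last $2\sigma$ seconds of the plan and form a reference velocity:
$$z(t)=\frac1{2\sigma}\int_{t-2\sigma}^t\xi(r)\,dr,\qquad v_r(t)=\frac{\xi(t)-\xi(t-2\sigma)}{2\sigma}-\frac{x(t)-z(t)}\sigma. \tag{8}$$

**Stage II.** Fix rationally independent frequencies $\omega_1,\dots,\omega_m$, for example $\omega_i=2^{(i-1)/m}$. With $e_v:=\dot x-v_r$, set
$$y=\frac{\rho}{\rho-\|e_v\|},\qquad \theta(t)=y(t)+\frac1\sigma\int_0^ty(r)^2\,dr,\qquad \tau_i=\bar\tau_i\sin(\omega_i\theta). \tag{9}$$

The phase satisfies
$$\dot\theta=\frac{y^2}{\rho}\Big(\frac{d}{dt}\|e_v\|+\frac\rho\sigma\Big). \tag{10}$$
As $\theta$ grows, the input passes near every point of $\mathcal T$. By (10), the phase cannot advance past an input that reduces $\|e_v\|$ faster than $\rho/\sigma$. The factor $y^2$ speeds up the search as the error approaches $\rho$.

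### 4.2 Feasibility Conditions

For $0\le T\le\sigma$, we require
$$5\rho\le\Big(\frac{a\sigma}{\bar u}-1\Big)\underline u, \tag{11a}$$
$$U+\mathcal B(0,2\rho)\subseteq W, \tag{11b}$$
$$\lambda\ge\bar u\Big(\sigma-T+\frac{T^2}{2\sigma}\Big)+\sigma\rho. \tag{11c}$$
If $T\le\bar u/a$ and $\lambda>\lambda^\star(a,T)$, these conditions are met by taking $\sigma$ slightly above $\bar u/a$ and then $\rho$ small.

**Theorem 4.1.** Let $0\le T\le\sigma$ and let (11) hold. Then the causal controller (8)–(9) achieves $(\lambda,T)$ for every system (1) satisfying Assumptions 1 and 2, and its input is Lipschitz in time. If the plan satisfies $\phi_\lambda$, then the system satisfies $\phi$.

In particular, for each $T\in[0,\bar u/a]$ and each $\lambda>\lambda^\star(a,T)$, one controller achieves $(\lambda,T)$ for all these systems.

**Proof.** See Appendix C. □

**Remark 4.2 (Other initial states).** Let $T=0$ and let $U$ be a ball. Put $e_0=x(0)-\xi(0)$ and suppose $v_0=\dot x(0)\in U$. With a different initialization of (8), given in Appendix C, the bounds (6) can be enforced whenever
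$$\lambda>\max\Big\{\frac{\bar u^2}a,\ \Big\|e_0+\frac{\bar u}av_0\Big\|+\frac{\bar u^2+\|v_0\|^2}{2a}\Big\}. \tag{12}$$
The second term is exact for the scalar system $\ddot x=\tau$, $|\tau|\le a$. A plan with velocity $\mp\bar u$ forces the error $\pm e_0+(\bar u\pm v_0)^2/(2a)$, and the larger of these is that term. In particular, the requirement in [1] that the system merely start inside the VCZ is not sufficient for any controller.

**Example 1 (continued).** Take $\bar u=0.099$, $\rho=0.0005$ and $\sigma=0.029$. Then (11a) and (11b) hold. Condition (11c) allows $\lambda=0.00289$ rad without lag and $\lambda=0.00145$ rad with a lag of 29 ms. The limit $|\dot x|\le0.1$ is enforced by the controller. □

### 4.3 Efficiency vs Conservativeness

We now show that the trade-off (7) cannot be improved. The controllers below may be nonlinear, have memory, and know both the model and the disturbance.

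**Theorem 4.3.** Let $A>0$, $0\le T\le\bar u/A$ and $0<\lambda<\lambda^\star(A,T)$. Put
$$\epsilon=\frac{A\,(\lambda^\star(A,T)-\lambda)}{4\bar u^2},\qquad R=\frac{4\bar u^2}{A\epsilon^2}.$$
Suppose that $\mathcal B(x_0,R)\subseteq X$, and that some $d_0\in\mathbb D$ and some unit vector $p$ with $\bar up\in U$ satisfy
$$|p^\top f(x,v,\tau,d_0)|\le A\quad\text{on }\mathcal B(x_0,R)\times W\times\mathcal T. \tag{13}$$
Then no causal controller achieves $(\lambda,T)$. This remains true if the planner holds its input over sampling periods of any fixed length $h\le\epsilon\bar u/A$. For $T=0$, the one-sided bound $p^\top f\ge-A$ suffices in (13).

**Proof.** See Appendix D. □

**Corollary 4.4.**

(i) There is an EL system with constant diagonal inertia that satisfies Assumption 2 and has the following property. If $T\le\bar u/a$ and $\lambda<\lambda^\star(a,T)$, or if $T$ is arbitrary and $\lambda<\bar u^2/(2a)$, then no causal controller achieves $(\lambda,T)$ once $X$ contains a sufficiently large ball.

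(ii) Fix any EL system (2) and the sets $X$ and $W$, with $X$ the closure of its interior. Suppose that
$$a_0:=\min_{x\in X,\ i}\frac{\bar\tau_i-\bar d_i-|G_i(x)|}{\|M_i(x)\|}>0.$$
For $U=\mathcal B(0,\bar u)$, let $\lambda_{\rm opt}(\bar u)$ be the infimum of the radii that causal controllers achieve for this system without lag. Then
$$\lambda_{\rm opt}(\bar u)=(1+o(1))\,\bar u^2/a_0\qquad\text{as }\bar u\to0,$$
and (8)–(9) attains this asymptotic value.

**Proof.** See Appendix D. □

## 5 Confinement for Higher-Order Systems

Actuator dynamics and joint elasticity lead to systems
$$x^{(k)}=f(x,\dot x,\dots,x^{(k-1)},\tau,d),\qquad k\ge2. \tag{14}$$
We assume that $x,\dots,x^{(k-1)}$ are measured. In Assumption 2 and Definition 3.1, the velocity constraint is replaced by $\|x^{(j)}\|\le\bar v_j$ for $1\le j\le k-1$, and these derivatives start at zero.

Let
$$\kappa_k:=\frac4{\pi^{k+1}}\sum_{j\ge0}\frac{(-1)^{j(k+1)}}{(2j+1)^{k+1}}$$
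be the $k$th Favard constant divided by $\pi^k$. Thus $\kappa_2=1/8$, $\kappa_3=1/24$ and $\kappa_4=5/384$. Define
$$P:=\Big(\frac{\bar u}{2k\kappa_ka}\Big)^{1/(k-1)},\qquad \lambda_k^\star:=\frac{k-1}{2k}\,\bar uP=\frac{\bar uP}2-a\kappa_kP^k. \tag{15}$$
In particular, $\lambda_2^\star=\bar u^2/(2a)$.

**Theorem 5.1.** There is a constant $C_k$, depending only on $k$, for which the following holds.

(i) Let $\bar v_j\ge C_k\bar uP^{1-j}$ for $1\le j\le k-1$, and let $\lambda>\lambda_k^\star$. Then there are a finite lag $T$ and one causal controller that achieves $(\lambda,T)$ for every system (14) satisfying Assumptions 1 and 2. It consists of a linear filter followed by (9).

(ii) Let $\lambda<\lambda_k^\star$, and let $X$ contain a ball of radius $\lambda+\bar uP/2$. Suppose that $|p^\top f(\cdot,d_0)|\le a$ for all admissible states and inputs, where $d_0\in\mathbb D$, $\|p\|=1$ and $\bar up\in U$. Then no controller achieves $(\lambda,T)$ for any $T$, even if it knows the whole plan in advance.

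**Proof.** See Appendix E. □

For fixed $a$ and $\bar v_j>0$, the derivative conditions in (i) hold for all small $\bar u$. The diagonal systems used for Corollary 4.4(i), with $\ddot x$ replaced by $x^{(k)}$, satisfy both Assumption 2 and the hypothesis on $f$ in (ii). Hence $\lambda_k^\star$ is optimal for the class.

## 6 Case Studies

The following examples are analytical, and $U$ is a ball in each.

### 6.1 Strongly Coupled Inertia

Let $M=\begin{bmatrix}5&2\\2&1\end{bmatrix}$, $\bar\tau=[1,1]^\top$ and $\bar d_i+|V_i+G_i|\le1/2$. Since $M^{-1}\bar\tau=[-1,3]^\top$, the constant $\underline m>0$ required in [1] does not exist. By (4), we may take $a=1/(2\sqrt5)$. Every radius above $\sqrt5\,\bar u^2$ is then achieved with lag $2\sqrt5\,\bar u$.

### 6.2 Steered Thruster

Consider the planar body
$$\ddot x=F\begin{bmatrix}\cos(\tau+\varphi(x))\\ \sin(\tau+\varphi(x))\end{bmatrix}+d,\qquad|\tau|\le\pi,\qquad\|d\|\le\bar d<F,$$
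where $\varphi$ is an unknown continuous misalignment. It is non-affine and has one input for two degrees of freedom. Theorem 4.1 applies with $a=F-\bar d$.

### 6.3 Elastic-Joint Arm

Let $x$ be the link angle and $x_m$ the motor angle, with smooth $G$ and
$$I\ddot x+G(x)=k_s(x_m-x),\qquad J\ddot x_m+k_s(x_m-x)=\tau+d.$$
Eliminating $x_m$ gives
$$x^{(4)}=\frac{k_s}{IJ}\big(\tau+d-G(x)\big)+O(|\ddot x|+\dot x^2).$$
Any positive $a<\frac{k_s}{IJ}(\bar\tau-\bar d-\max_X|G|)$ satisfies Assumption 2 once the limits $\bar v_j$ are small. For small $\bar u$, Theorem 5.1 confines the link within any radius above $\lambda_4^\star\approx0.797\,(\bar u^4/a)^{1/3}$.

### 6.4 Comparison and Discussion

| Result | Systems | Radius | Matching lower bound |
|---|---|---|---|
| [1] | Fully actuated EL, as in Remark 2.1 | At least $4.5\,\bar u^2/a$ | None |
| Theorem 4.1, no lag | Non-affine, order 2 | Above $\bar u^2/a$ | Corollary 4.4 |
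| Theorem 4.1, lag $\bar u/a$ | Non-affine, order 2 | Above $\bar u^2/(2a)$ | Corollary 4.4 |
| Theorem 5.1, free lag | Non-affine, order $k$ | Above $\lambda_k^\star$ | Theorem 5.1(ii) |

At a given planner speed, the threshold for tightening the specification is at least nine times smaller than in [1]. At a given radius, the corresponding speed threshold is at least three times larger, as long as the velocity limit is inactive.

## 7 Limitations and Future Work

The law (9) uses exact, undelayed state measurements. Its input is Lipschitz, but the rate depends on the system and may be large. Noise and input-rate limits are not analyzed. We also exclude the boundary case in which the planner speed equals the velocity limit.

The lower bounds are worst-case over plans, so a particular plan or a coarsely sampled planner may allow a smaller radius. The filter in Theorem 5.1 comes from an existence argument, and the optimal radius at a prescribed lag remains open for $k\ge3$. Nonholonomic constraints are not covered.

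## 8 Conclusion

For unknown second-order systems with spare acceleration $a$, started at rest on the plan, the worst-case optimal VCZ radius in large workspaces is given by (7). A closed-form controller approaches it under input and velocity limits, without an affine input structure or knowledge of the control directions. A full model does not improve this worst-case guarantee.

# Appendix

## A Boundedness of the Search Gain

**Lemma A.1.** Let $K$ be a compact set of states, let $f$ be continuous on $K\times\mathcal T\times\mathbb D$, and let $\mathcal A\subset\mathbb R^n$ be compact. Put $\eta=\rho/\sigma$ and suppose that
$$\max_{\tau\in\mathcal T}\min_{d\in\mathbb D}p^\top f(\mathbf x,\tau,d)\ge H_{\mathcal A}(p)+3\eta\qquad(\mathbf x\in K,\ \|p\|=1). \tag{16}$$
Let $\mathbf x:[0,t_f)\to K$ be Lipschitz, where $t_f\le\infty$. Let $e_v$ be locally absolutely continuous, with $e_v(0)=0$, $\|e_v\|<\rho$ and
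$$\dot e_v\in f(\mathbf x,\tau,d)-\mathcal A\quad\text{almost everywhere},$$
where $\tau$ is given by (9). Then $y$ is bounded on $[0,t_f)$.

**Proof.** *Step 1: constants.* By uniform continuity, there is $\iota>0$ such that $p^\top f(\mathbf x,\tau,d)-H_{\mathcal A}(p)$ changes by at most $\eta$, for every $d$, when $\mathbf x\in K$, $\tau\in\mathcal T$ and the unit vector $p$ each move by at most $\iota$.

Write $\gamma(\theta)=(\bar\tau_i\sin(\omega_i\theta))_{i=1}^m$. By Kronecker's theorem, the line $\theta\mapsto\theta\omega$ is dense in the torus $(\mathbb R/2\pi\mathbb Z)^m$. By compactness, a finite segment of it is dense to any prescribed accuracy, and so is every translate of that segment. Hence there is $L>0$ such that, for every $\tau^*\in\mathcal T$, every open interval of length $L$ contains a point with $\|\gamma(\theta)-\tau^*\|<\iota$.

Both $\mathbf x$ and $e_v$ are Lipschitz, and $y\ge2$ means $\|e_v\|\ge\rho/2$. So there is $\Delta>0$ such that $\mathbf x$ and $p:=-e_v/\|e_v\|$ move by at most $\iota$ on any interval of length at most $\Delta$ on which $y\ge2$.

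*Step 2: the phase advances by at most $L$ on such an interval $[t_0,t_1]$.* Let $\tau^*$ attain the maximum in (16) at $(\mathbf x(t_0),p(t_0))$. Choose a nonempty open interval $I\subset(\theta(t_0),\theta(t_0)+L)$ on which $\|\gamma-\tau^*\|<\iota$. For almost every $t\in[t_0,t_1]$ with $\theta(t)\in I$,
$$\frac d{dt}\|e_v\|=-p^\top\dot e_v\le-p^\top f+H_{\mathcal A}(p)\le-2\eta.$$
By (10), $\dot\theta<0$ at these times. The absolutely continuous function $\theta$ therefore cannot cross $I$ upwards, and
$$y(t_1)-y(t_0)+\frac1\sigma\int_{t_0}^{t_1}y^2\,dt=\theta(t_1)-\theta(t_0)\le L. \tag{17}$$

*Step 3: the bound.* Let $Y>L+\max\{2,\sqrt{\sigma L/\Delta}\}$, and suppose that $y$ first reaches $Y$ at time $t_1$. Since $y(0)=1$, there is a last time $t'<t_1$ with $y(t')=2$.

If $t_1-t'\le\Delta$, then (17) gives $Y-2\le L$, a contradiction. Otherwise, (17) on $[t,t_1]$ gives $y(t)\ge Y-L$ for every $t\in[t_1-\Delta,t_1]$. Applying (17) on this whole interval, and using $y(t_1-\Delta)\le Y$, gives $\Delta(Y-L)^2/\sigma\le L$. This is again a contradiction, so $y<Y$ throughout. □

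## B Proof of Theorem 3.2

The formula $\phi^1\,\mathsf U\,\phi^2$ holds at $t$ if $\phi^2$ holds at some $t'\ge t$ and $\phi^1$ holds on $[t,t')$. The formula $\phi^1\,\mathsf R\,\phi^2$ holds at $t$ if, for each $t'\ge t$, either $\phi^2$ holds at $t'$ or $\phi^1$ holds somewhere in $[t,t')$.

Let $\alpha(t)=\max\{t-T,0\}$. We show by structural induction that $(\xi,\alpha(t))\models\phi_\lambda$ implies $(x,t)\models\phi$. For atoms, this follows from $x(t)\in\mathcal B(\xi(\alpha(t)),\lambda)$. The cases $\wedge$ and $\vee$ are immediate.

For until, let $r\ge\alpha(t)$ be a witness for $\xi$, and let $t'\ge t$ be the first time with $\alpha(t')=r$. Then $\alpha$ maps $[t,t')$ into $[\alpha(t),r)$, so $t'$ is a witness for $x$.

For release, fix $t'\ge t$. Either $\phi^2_\lambda$ holds at $\alpha(t')$, or $\phi^1_\lambda$ holds at a point of $[\alpha(t),\alpha(t'))$. Such a point equals $\alpha(t'')$ for some $t''\in[t,t')$. The induction hypothesis applies in both cases.

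Taking $t=0$ proves the theorem. □

## C Proof of Theorem 4.1

With the integral in (9) as an additional state, the closed loop is a Carathéodory system on the open set $\{\|e_v\|<\rho\}$. Since $z(0)=x(0)$ and $\dot z(0)=\dot x(0)$, we have $e_v(0)=0$. Take a maximal solution on $[0,t_f)$.

**Stage I: confinement.** The set $U$ is convex and symmetric, so
$$\dot z(t)=\frac1{2\sigma}\int_{t-2\sigma}^tu\,dr\in U,\qquad \ddot z(t)=\frac{u(t)-u(t-2\sigma)}{2\sigma}\in\frac1\sigma U\quad\text{a.e.}$$
Moreover,
$$\|z(t)-\xi(t-T)\|\le\frac{\bar u}{2\sigma}\int_0^{2\sigma}|r-T|\,dr=\bar u\Big(\sigma-T+\frac{T^2}{2\sigma}\Big).$$

The difference $\tilde x=x-z$ satisfies $\dot{\tilde x}=-\tilde x/\sigma+e_v$ and $\tilde x(0)=0$. Hence $\|\tilde x\|<\sigma\rho$ and $\|\dot{\tilde x}\|<2\rho$. By (11b) and (11c), the bounds (6) hold on $[0,t_f)$. In particular, $(x,\dot x)$ stays in $K:=X\times W$ and is Lipschitz.

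**Stage II: continuation.** Almost everywhere,
$$\dot v_r=\ddot z-\dot{\tilde x}/\sigma\in\mathcal A:=\frac1\sigma\big(U+\mathcal B(0,2\rho)\big).$$
For a unit vector $p$, we have $H_U(p)\ge\underline u$, so (11a) gives
$$\frac a{\bar u}H_U(p)\ge\frac{H_U(p)+5\rho}\sigma=H_{\mathcal A}(p)+\frac{3\rho}\sigma.$$
Thus (16) follows from Assumption 2, and $y$ is bounded by Lemma A.1.

If $t_f$ were finite, the solution would remain in a compact subset of the open domain and could be continued. Hence $t_f=\infty$. By (10), $\dot\theta$ is bounded, so $\tau$ is Lipschitz. The claim about $\phi$ follows from Theorem 3.2. □

**Proof of Remark 4.2.** Put $\beta=\|v_0\|/\bar u$ and write
$$v_0=\beta u_1,\qquad e_0+\sigma v_0=\frac\sigma2(1-\beta^2)u_2+b,$$
with $u_1,u_2\in U$ and $\|b\|$ minimal. Replace the constant history of $\xi$ on $[-2\sigma,0]$ by one that ends at $\xi(0)$ and has successive velocities $u_2,u_1,-u_2$, for durations $(1-\beta)\sigma$, $2\beta\sigma$, $(1-\beta)\sigma$. Add the constant $b$ to $z$.

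Then $\dot z(0)=v_0$ and
$$z(0)-\xi(0)+\sigma\dot z(0)=b+\frac1{2\sigma}\int_0^{2\sigma}(r-\sigma)\,u(-r)\,dr=b+\frac\sigma2(1-\beta^2)u_2,$$
so $z(0)=x(0)$. The preceding proof applies with
$$\|z-\xi\|\le\bar u\sigma+\|b\|=\max\Big\{\bar u\sigma,\ \|e_0+\sigma v_0\|+\frac{\bar u\sigma}2(1+\beta^2)\Big\}.$$
This bound tends to the right side of (12) as $\sigma\downarrow\bar u/a$. □

## D Proofs of Theorem 4.3 and Corollary 4.4

**Proof of Theorem 4.3.** Choose units with $\bar u=A=1$. Then
$$0\le T\le1,\qquad 2\lambda^\star=\frac{(2-T)^2+T^2}2\le2,\qquad \lambda=\lambda^\star-4\epsilon,\qquad h\le\epsilon<\frac14.$$
Suppose that a causal controller achieves $(\lambda,T)$. Take $d\equiv d_0$ and $\xi(0)=x_0$, and define
$$\psi_j(t):=1-(-1)^jp^\top\dot x(t).$$
Then $\psi_{j+1}=2-\psi_j$. By (13), each $\psi_j$ is 1-Lipschitz while $x\in\mathcal B(x_0,R)$.

*Step 1: the plan.* The planner reverses as soon as the system has nearly matched its velocity. Set $t_0=0$, and from time $t_j$ let the plan move with velocity $(-1)^jp$. While the lagged center is on this leg, $\psi_j$ is the derivative of $(-1)^jp^\top(\xi(t-T)-x(t))$. Its integral over any subinterval is therefore at most $2\lambda$.

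If the leg is continued, there is consequently a first time
$$t_j'\in[t_j+T,\ t_j+T+2\lambda/\epsilon]$$
with $\psi_j(t_j')\le\epsilon$. Let $t_{j+1}$ be the first multiple of $h$ not earlier than $t_j'$. By causality, reversing at $t_{j+1}$ does not change the motion up to that time.

Use the legs $j=0,\dots,J$, with $J=\lceil1/\epsilon\rceil$, and then stop. There are at most $3/(2\epsilon)$ legs. Each of them, including the trial continuation that defines $t_j'$, lasts at most $T+2\lambda/\epsilon+h\le2/\epsilon$. All plans involved thus stay within $3/\epsilon^2$ of $x_0$, and their zones lie in $\mathcal B(x_0,R)$. From now on we consider the final plan.

*Step 2: one leg.* For $1\le j\le J+1$, put
$$c_j:=\psi_j(t_j+T)-(2-T-2\epsilon).$$
Since $\psi_{j-1}(t_j+T)\le\epsilon+h+T$, we have $c_j\ge0$.

Let $1\le j\le J$. On $[t_j+T,t_j']$, the function $\psi_j$ passes from $2-T-2\epsilon+c_j>\epsilon$ to $\epsilon$. It stays at least $\epsilon$ and has slope at least $-1$. Hence
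$$2\lambda\ge\int_{t_j+T}^{t_j'}\psi_j\,dt\ge\frac{(2-T-2\epsilon+c_j)^2-\epsilon^2}2. \tag{18}$$
Since $4\lambda+\epsilon^2\le4$, this implies $c_j\le T+2\epsilon\le3/2$.

On $[t_j',t_{j+1}]$, we have $\psi_j\ge\epsilon-h\ge0$. Finally, $\psi_j(t_{j+1}+T)=T+2\epsilon-c_{j+1}$, so the Lipschitz bound gives
$$\int_{t_{j+1}}^{t_{j+1}+T}\psi_j\,dt\ge T(T+2\epsilon-c_{j+1})-\frac{T^2}2.$$
Add the three integrals and use $(r+s)^2/2\ge r^2/2+rs$, with $r=2-T$ and $s=c_j-2\epsilon$. This yields
$$2\lambda\ge2\lambda^\star+(2-T)c_j-Tc_{j+1}-5\epsilon.$$
As $2\lambda^\star-2\lambda=8\epsilon$, we obtain
$$Tc_{j+1}\ge(2-T)c_j+3\epsilon. \tag{19}$$

*Step 3: contradiction.* Since $T\le1$ and all $c_j\ge0$, (19) gives $c_{j+1}\ge c_j+3\epsilon$. Thus $c_J\ge3\epsilon(J-1)\ge3-3\epsilon>3/2$, contradicting Step 2.

If $T=0$, then (19) already fails for $j=1$. That case uses only $\dot\psi_0\le1$ and $\dot\psi_1\ge-1$, both of which follow from $p^\top f\ge-1$. □

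**Proof of Corollary 4.4.** (i) Let $V=G=d=0$. If $U$ is a ball, take $M=\operatorname{diag}(\bar\tau)/a$ and let $p$ be the first coordinate vector. If $U=\{u:|u|\preceq\hat u\}$, take $M=(\bar u/a)\operatorname{diag}(\bar\tau_i/\hat u_i)$ and $p=\hat u/\bar u$. In both cases (3) holds and $|p^\top f|\le a$. Apply Theorem 4.3 with $A=a$, and Theorem 5.1(ii) with $k=2$. The proof of the latter does not depend on the shape of the velocity constraint.

(ii) For the upper bound, apply Theorem 4.1 with $W$ replaced by $\mathcal B(0,2\bar u)$. The corresponding value (4) tends to $a_0$.

For the lower bound, fix $A>a_0$ and $c\in(0,1)$. Choose an interior point $x_0$ of $X$ and an index $i$ at which the ratio defining $a_0$ is below $A$. Choose $\varsigma\in\{-1,1\}$ with $\varsigma G_i(x_0)=-|G_i(x_0)|$. Put $p=\varsigma M_i(x_0)^\top/\|M_i(x_0)\|$ and $d_0=\varsigma\bar d$. For every $\tau\in\mathcal T$,
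$$p^\top f(x_0,0,\tau,d_0)=\frac{\varsigma\tau_i+\bar d_i+|G_i(x_0)|}{\|M_i(x_0)\|}>-A.$$
By continuity, there is $r>0$ such that $p^\top f\ge-A$ for $x\in\mathcal B(x_0,r)\subseteq X$, $v\in\mathcal B(0,r)\subseteq W$ and $\tau\in\mathcal T$.

Suppose that a causal controller achieves the radius $\lambda=c\bar u^2/A$, or a smaller one, without lag. Let $F$ bound $\|f\|$ on $X\times W\times\mathcal T\times\mathbb D$. Taylor's formula gives
$$s\|\dot x(t)\|\le2\lambda+\bar us+Fs^2/2\qquad\text{for all }s>0,$$
so $\|\dot x\|\le\bar u+2\sqrt{F\lambda}=O(\bar u)$. For small $\bar u$, the controller therefore also respects the velocity set $\mathcal B(0,r)$.

In Theorem 4.3, $\epsilon=(1-c)/4$ is fixed, so $R=O(\bar u^2)$ is at most $r$ for small $\bar u$. That theorem gives a contradiction. Letting $A\downarrow a_0$ and $c\uparrow1$ completes the proof. □

## E Proof of Theorem 5.1

We use three classical facts about real functions $g$ with a Lipschitz $(k-1)$st derivative; see [17, 18].

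- **Kolmogorov's inequality.** If $g$ is bounded on $\mathbb R$, then
$$\|g^{(k-1)}\|_\infty\le\tfrac12\big(\|g\|_\infty/\kappa_k\big)^{1/k}\|g^{(k)}\|_\infty^{1-1/k}.$$
- **The Bohr–Favard inequality.** If $g$ is $2P$-periodic with zero mean, then $\|g\|_\infty\le\kappa_kP^k\|g^{(k)}\|_\infty$.
- **Interpolation.** On an interval of length $l$, for $0<j<k$,
$$\|g^{(j)}\|_\infty\le B_k\big(l^{-j}\|g\|_\infty+l^{k-j}\|g^{(k)}\|_\infty\big),$$
where $B_k$ depends only on $k$.

**Part (i), Stage I: the filter.** Kolmogorov's inequality and the weighted arithmetic–geometric mean inequality give, for every $Q>0$,
$$|g^{(k-1)}(0)|\le\frac{\|g\|_\infty}{2k\kappa_kQ^{k-1}}+\frac{k-1}{2k}\,Q\,\|g^{(k)}\|_\infty. \tag{20}$$
At $Q=P$, the two coefficients equal $a/\bar u$ and $\lambda_k^\star/\bar u$. For $Q$ slightly above $P$, we can therefore choose $N<a/\bar u$ and $E<\min\{\lambda/\bar u,P\}$ that strictly exceed the respective coefficients.

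Let $\chi:\mathbb R\to[0,1]$ be smooth, supported in $(-1,1)$ and equal to one near zero. For $T\ge1$ and $g\in C^k[-T,T]$, write $\|g\|_T$ for the maximum norm on $[-T,T]$. The Leibniz rule and interpolation on unit intervals give
$$\big\|(\chi(\cdot/T)g)^{(k)}\big\|_\infty\le\|g^{(k)}\|_T+\frac CT\big(\|g\|_T+\|g^{(k)}\|_T\big),$$
with $C$ independent of $g$ and $T$. Applying (20) to $\chi(\cdot/T)g$ and fixing $T$ large, we obtain
$$|g^{(k-1)}(0)|\le N\|g\|_T+E\|g^{(k)}\|_T.$$

Extend the functional $(g,g^{(k)})\mapsto g^{(k-1)}(0)$ to $C[-T,T]^2$ by the Hahn–Banach theorem. The Riesz theorem then provides signed measures $\mu$ and $\nu$ on $[-T,T]$, of total variation at most $N$ and $E$, such that
$$g^{(k-1)}(0)=\int g\,d\mu+\int g^{(k)}\,d\nu. \tag{21}$$

Let $\Xi$ be the $(k-1)$-fold integral of $\xi$ from zero, and define the causal filter
$$z(t):=\int_{[-T,T]}\Xi(t-T+r)\,d\mu(r).$$
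Applying (21) componentwise gives
$$\|z(t)-\xi(t-T)\|\le E\bar u,$$
first for continuously differentiable plans and then for all plans by mollification. The same identity gives $z(t)=\xi(0)$ for $t\le0$, so $z$ and $x$ have the same initial data.

Since $z^{(k-1)}(t)=\int\xi(t-T+r)\,d\mu(r)$ and $U$ is convex and symmetric, the difference quotients of $z^{(k-1)}$ lie in $NU$. Hence $z^{(k)}\in NU$ almost everywhere.

On $[t,t+P]$, the curve $z$ stays within $2\bar uP$ of the point $\xi(t-T)$, and $\|z^{(k)}\|\le a=\bar uP^{1-k}/(2k\kappa_k)$. Interpolation, applied to each scalar projection, gives
$$\|z^{(j)}\|\le\tfrac12C_k\bar uP^{1-j}\le\tfrac12\bar v_j,\qquad C_k:=2B_k\Big(2+\frac1{2k\kappa_k}\Big).$$

**Part (i), Stage II: tracking.** Put $\tilde x=x-z$ and $D=d/dt$. Use (9) with $\sigma=1$ and the standard filtered error $e_v=(D+1)^{k-1}\tilde x$ [19].

With zero initial data, the operators $(D+1)^{-1}$ and $D(D+1)^{-1}$ have maximum-norm gains at most 1 and 2. Along a maximal solution we therefore have $\|\tilde x^{(j)}\|\le2^j\rho$ for $0\le j\le k-1$. Also,
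$$\dot e_v=f-z^{(k)}+\sum_{j=0}^{k-2}\binom{k-1}j\tilde x^{(j+1)}\in f-\mathcal A,\qquad \mathcal A:=NU+\mathcal B(0,2\cdot3^{k-1}\rho).$$

Choose $\rho$ so small that
$$E\bar u+\rho<\lambda,\qquad 2^j\rho\le\bar v_j/2\quad(1\le j<k),\qquad(2\cdot3^{k-1}+3)\rho\le(a/\bar u-N)\,\underline u.$$
The first two conditions give confinement and the derivative limits. The third gives (16). By Lemma A.1, $y$ is bounded, and the solution is global as in Appendix C. None of these choices depends on $f$.

**Part (ii).** Let $x_0$ be the center of the given ball. Take $d\equiv d_0$ and $\xi=x_0+\zeta p$, where $\zeta$ is a triangular wave with slopes $\pm\bar u$, $\zeta(0)=0$ and $\zeta(t+P)=-\zeta(t)$. Its amplitude is $\bar uP/2$.

Suppose that $(\lambda,T)$ is achieved, and put $q=p^\top(x-x_0)$. For $t\ge0$, define
$$q_l(t):=\frac1l\sum_{j=1}^l(-1)^jq(t+T+jP).$$
Then $|q_l-\zeta|\le\lambda$ and $|q_l^{(k)}|\le a$. Since $q$ is bounded, telescoping shows that $q_l(t+P)+q_l(t)\to0$ uniformly.

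By interpolation and the Arzelà–Ascoli theorem, a subsequence converges locally uniformly together with its first $k-1$ derivatives. The limit $\bar q$ satisfies
$$|\bar q-\zeta|\le\lambda,\qquad|\bar q^{(k)}|\le a,\qquad\bar q(t+P)=-\bar q(t).$$
It is therefore $2P$-periodic with zero mean, and the Bohr–Favard inequality gives $\|\bar q\|_\infty\le a\kappa_kP^k$. At a peak of $\zeta$, we obtain
$$\lambda\ge\frac{\bar uP}2-a\kappa_kP^k=\lambda_k^\star,$$
contradicting $\lambda<\lambda_k^\star$. □
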